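\documentclass[a4paper,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\newcommand{\es}{\varepsilon_s}
\newcommand{\capPois}{\mathrm{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Achievability of a Rate within 0.1 Bit of Capacity in the Discrete-Time Poisson Channel without Dark Current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The discrete-time Poisson channel with average energy $\es$, no peak constraint and no dark current is shown to have a two-parameter family of inputs whose mutual information is an elementary function. For every $\es>0$, the supremum of this function over the family exceeds the mutual information of every gamma input of mean $\es$, and lies within $0.1$ bit of capacity. The supremum is at least $\log\bigl(0.7+\sqrt{\es+0.09}\bigr)$, which is strictly larger than Martinez's rate $\frac12\log(1+\es)$.
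\end{abstract}

\section{Introduction}

The discrete-time Poisson (DTP) channel is the memoryless channel with a real input $X\ge0$, an integer output $Y\ge0$, and transition probability
\begin{equation}
W(y|x)=e^{-x}\frac{x^y}{y!}.
\end{equation}
It describes an optical link in which the receiver counts the photons in a pulse of energy $x$. Throughout, there is no dark current, and the only constraint on the input is $\E[X]\le\es$, with $\es>0$. The capacity $\capPois(\es)$ is the supremum of $I(X;Y)$ under this constraint. Logarithms are natural, rates are in nats unless bits are named, and $h(p)=-p\log p-(1-p)\log(1-p)$.

No closed form is available for $\capPois(\es)$. Sharpening a bound of Lapidoth and Moser \cite{LM}, Martinez \cite{M08} proved that
\begin{equation}\label{eq:martinez}
\capPois(\es)\ge\tfrac12\log(1+\es).
\end{equation}
Both bounds use a gamma input of shape $1/2$. Martinez had earlier \cite{M07} expressed as an integral the mutual information $I_\nu(\es)$ of the gamma input with shape $\nu$ and mean $\es$. This gives the stronger bound
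\begin{equation}\label{eq:gamma}
\capPois(\es)\ge\sup_{\nu>0}I_\nu(\es).
\end{equation}
At low energy, on-off keying attains the asymptotic behavior $\capPois(\es)\sim\es\log(1/\es)$ \cite{LSVW,WW}. To our knowledge, Eq.~\eqref{eq:gamma} and on-off keying are the best analytical lower bounds for this channel; see the account in \cite{CR19}. Lower bounds for other combinations of constraints and dark current appear in \cite{LM,CHC,Yu}.

In the other direction, Cheraghchi and Ribeiro \cite{CR19} showed that, for all $0<q<1$,
\begin{equation}\label{eq:upper}
\capPois(\es)\le\log\bigl(1+G(q)\bigr)-\es\log q,
\qquad G(q)=\frac1{\sqrt{2e}}\left(\frac1{\sqrt{1-q}}-1\right).
\end{equation}

In this paper, we replace the gamma inputs by a family for which the exact mutual information is elementary. The family contains on-off keying. We prove that the supremum $R(\es)$ of its rates satisfies, for all $\es>0$ and $\nu>0$,
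\begin{equation}
R(\es)\ge\log\bigl(0.7+\sqrt{\es+0.09}\bigr),\qquad
R(\es)>I_\nu(\es),\qquad
R(\es)>\capPois(\es)-\tfrac1{10}\log2 .
\end{equation}

The output laws that arise are weighted forms of the generalized Poisson distribution of Consul and Jain \cite{CJ}. Representations of such laws as Poisson mixtures were studied by Joe and Zhu \cite{JZ} and by Pakes \cite{Pakes}. A limiting case, proportional to $y^yr^y/y!$, was used by Cheraghchi \cite{Ch} as an auxiliary distribution for \emph{upper} bounds. Our contribution is the evaluation of the mutual information of the underlying inputs, and the lower bounds that follow.

\section{Main Result}

We begin with the input distribution. Fix $v>1$ and $\beta>0$, and set
\begin{equation}
T=1-\frac1v,\qquad b=\frac\beta T,\qquad r=Te^{-T}<\frac1e .
\end{equation}
There is a positive random variable $V$ such that
\begin{equation}\label{eq:moments}
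\E[V^\tau]=(\tau+b)^\tau\qquad\text{for all real }\tau\ge0 .
\end{equation}
Indeed,
\begin{equation}
\tau\log(\tau+b)=\tau\log b+\int_0^\infty\bigl(e^{-\tau u}-1+\tau u\bigr)\frac{(1+bu)e^{-bu}}{u^2}\,du,
\end{equation}
because both sides vanish at $\tau=0$, have slope $\log b$ there, and have second derivative $\frac1{\tau+b}+\frac b{(\tau+b)^2}$. By the L\'evy--Khintchine formula \cite[Thms.~8.1 and 25.17]{Sato}, the integral equals $\log\E[e^{\tau\xi}]$ for a centered infinitely divisible variable $\xi$ with only negative jumps. We take $V=be^\xi$.

We need two series. The first states that the generalized Poisson distribution \cite{CJ} has total mass one, and holds for all $b>0$ and $0<T<1$:
\begin{equation}\label{eq:series1}
\sum_{y\ge0}b(y+b)^{y-1}\frac{r^y}{y!}=e^{bT}.
\end{equation}
At fixed $b$ we have $r\frac d{dr}=\frac T{1-T}\frac d{dT}$. Applying $1+\frac rb\frac d{dr}$ to Eq.~\eqref{eq:series1} gives the second series,
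\begin{equation}\label{eq:series2}
B:=\sum_{y\ge0}(y+b)^y\frac{r^y}{y!}=\frac{e^{bT}}{1-T}=ve^\beta .
\end{equation}
By Eq.~\eqref{eq:moments}, $B=\E[e^{rV}]$. We may therefore define a positive random variable $U$ by
\begin{equation}\label{eq:U}
\Pr[U\in dx]=\frac{e^x}B\Pr[rV\in dx].
\end{equation}
For $v=1$, we let $U$ be the constant $\beta$.

\begin{lemma}\label{lem:exact}
For $v\ge1$ and $\beta>0$, the input $U$ and its channel output $Y$ satisfy
\begin{equation}
\E[U]=v(v-1+\beta),\qquad \Pr[Y=0]=\frac{e^{-\beta}}v,\qquad I(U;Y)=\log v .
\end{equation}
\end{lemma}

\begin{proof}
The case $v=1$ is immediate, so let $v>1$. The factor $e^x$ in Eq.~\eqref{eq:U} cancels the factor $e^{-x}$ in $W(y|x)$, and hence
\begin{equation}\label{eq:joint}
\Pr[U\in dx,\,Y=y]=\frac{x^y}{B\,y!}\Pr[rV\in dx],\qquad
Q(y):=\Pr[Y=y]=\frac{r^y(y+b)^y}{B\,y!}.
\end{equation}
In particular $Q(0)=1/B$, and
\begin{equation}
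\E[U]=\E[Y]=r\frac d{dr}\log B=\frac T{1-T}\Bigl(b+\frac1{1-T}\Bigr)=v(v-1+\beta).
\end{equation}
As $r<1/e$, all moments of $Y$, and thus of $U$, are finite. So is $\E[Y|\log U|]=\E[U|\log U|]$. For $y\ge1$, Eqs.~\eqref{eq:joint} and \eqref{eq:moments} give
\begin{equation}
\E[\log U\mid Y=y]=\frac d{d\tau}\log\E[(rV)^\tau]\Big|_{\tau=y}=\log\bigl(r(y+b)\bigr)+\frac y{y+b}.
\end{equation}
It follows that
\begin{align}
I(U;Y)&=\log B+\E\bigl[-U+Y\log U-Y\log\bigl(r(Y+b)\bigr)\bigr]\\
&=\log B+\E\Bigl[-Y+\frac{Y^2}{Y+b}\Bigr]
=\log B-b+b\E\Bigl[\frac b{Y+b}\Bigr].
\end{align}
The last expectation is the ratio of the series in Eqs.~\eqref{eq:series1} and \eqref{eq:series2}, namely $1-T$. Therefore $I(U;Y)=\log B-bT=\log v$.
\end{proof}

Our channel input $X$ equals $U$ with probability $p$, and zero otherwise. Its rate is given by the following theorem.

\begin{theorem}\label{thm:main}
Consider the DTP channel with average energy $\es>0$. Let $v\ge1$ and $\beta>0$ satisfy $v(v-1+\beta)\ge\es$, and put
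\begin{equation}
p=\frac{\es}{v(v-1+\beta)},\qquad \eta=\frac{e^{-\beta}}v .
\end{equation}
Then $X$ has mean $\es$ and
\begin{equation}\label{eq:rate}
I(X;Y)=p\log v+h\bigl(p(1-\eta)\bigr)-p\,h(\eta).
\end{equation}
The supremum $R(\es)$ of Eq.~\eqref{eq:rate} over these $v$ and $\beta$ is achievable, and
\begin{equation}\label{eq:L}
R(\es)\ge L(\es):=\log\bigl(0.7+\sqrt{\es+0.09}\bigr)>\tfrac12\log(1+\es).
\end{equation}
\end{theorem}

For $v=1$, Eq.~\eqref{eq:rate} is the rate of on-off keying with pulse energy $\beta$. For $p=1$ and $\beta\to0$, it tends to $\log\bigl(\frac12+\sqrt{\es+1/4}\bigr)$, which already exceeds the bound in Eq.~\eqref{eq:martinez}.

\begin{proof}
\emph{The exact rate.} Let $S$ be the indicator of $X>0$. By the chain rule and Lemma~\ref{lem:exact}, $I(X;Y)=I(S;Y)+p\log v$. Any nonzero output reveals that $S=1$. Thus $I(S;Y)$ is the mutual information $h(p(1-\eta))-ph(\eta)$ of a Z-channel, which proves Eq.~\eqref{eq:rate}. The mean of $X$ is $p\E[U]=\es$.

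Let $\alpha=\Pr[Y\ge1]=p(1-\eta)$. Since $\log\eta=-\beta-\log v$, we can rewrite the rate and the energy as
\begin{equation}\label{eq:F}
I(X;Y)=h(\alpha)+\alpha F,\qquad
F=\log\bigl(v(1-\eta)\bigr)-\frac{\beta\eta}{1-\eta},\qquad
\frac\es\alpha=\frac{v(v-1+\beta)}{1-\eta}.
\end{equation}
The condition $p\le1$ reads $\alpha\le1-\eta$.

\emph{A simpler bound.} Define $\kappa=\frac5{2e}=0.919698\ldots$ and $t_0=\sqrt{e/(e-1)}=1.257766\ldots$ We claim that
\begin{equation}\label{eq:key}
R(\alpha t^2)\ge h(\alpha)+\alpha\log(t-\kappa)
\qquad\text{if } t\ge t_0 \text{ and } 0<\alpha\le1-\frac1{2t}.
\end{equation}
Take $\beta=1$. As $v$ ranges over $[1,\infty)$, the number $u=\eta/(1-\eta)$ ranges over $(0,\frac1{e-1}]$, and Eq.~\eqref{eq:F} becomes
\begin{equation}
\sqrt{\frac\es\alpha}=\frac{(1+u)^{3/2}}{eu},\qquad e^F=\frac{e^{-u}}{eu}.
\end{equation}
The first expression equals $t_0$ at $u=\frac1{e-1}$ and diverges as $u\to0$, so we can choose $u$ to make it equal to $t$. Then $\eta t=\sqrt{1+u}/e<\frac12$, and so $\alpha\le1-\eta$. By Taylor's theorem, $(1+u)^{3/2}\le1+\frac32u+\frac38u^2$ and $e^{-u}\ge1-u+\frac12u^2-\frac16u^3$. As $u<\frac34$,
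\begin{equation}
t-e^F\le\frac1e\Bigl(\frac52-\frac u8+\frac{u^2}6\Bigr)\le\kappa,
\end{equation}
which proves Eq.~\eqref{eq:key}.

\emph{Eq.~\eqref{eq:L} for $\es\ge0.27$.} Let $c=\sqrt e-\kappa=0.72902\ldots$ and $k=c/\sqrt e=0.44217\ldots$ For $t\ge t_0$, set $z=\sqrt e/(t+c)$ and $\alpha=1-z$. Then $\frac1{2t}<z<1$. The energy $\alpha t^2$ is continuous in $t$, is unbounded, and equals $0.2691\ldots$ at $t_0$. We can thus pick $t$ with $\alpha t^2=\es$. Since $t-\kappa=\sqrt e\,\alpha/z$, Eq.~\eqref{eq:key} gives
\begin{equation}
R(\es)\ge\frac\alpha2-\log z=:\log N,\qquad N=\frac{e^{(1-z)/2}}z>1 .
\end{equation}
On $[0,1]$, Taylor's theorem yields
\[
e^{-z}-1+z\ge\frac{z^2}2-\frac{z^3}6+\frac{z^4}{30},\qquad
e^{-z/2}-1+z\le\frac z2+\frac{z^2}8-\frac{7z^3}{384}.
\]
Using these bounds and $\es=e(1-z)(1-kz)^2/z^2$, we find
\begin{align}
\frac{(N-c)^2-\es}e&=\frac{e^{-z}-1+z-2kz\,(e^{-z/2}-1+z)+k^2z^3}{z^2}\\
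&\ge\Bigl(\frac12-k\Bigr)-\Bigl(\frac16+\frac k4-k^2\Bigr)z+\Bigl(\frac1{30}+\frac{7k}{192}\Bigr)z^2\\
&\ge0.0578-0.0817z+0.0494z^2\ge0.024 .
\end{align}
Hence $N\ge0.729+\sqrt{\es+0.06}$. For $\es\ge0.27$ we have $\sqrt{\es+0.09}-\sqrt{\es+0.06}<0.026$, so that $\log N\ge L(\es)$.

\emph{Eq.~\eqref{eq:L} for $\es\le0.27$.} With $v=\beta=1$, the rate is
\[
g(\es)=h\bigl((1-e^{-1})\es\bigr)-\es h(e^{-1}).
\]
This function is concave, with $g(0)=0$, $g(0.08)>0.1475$ and $g(0.27)>0.279$. In particular,
\begin{equation}\label{eq:small}
R(\es)\ge1.84\,\es\qquad\text{for }\es\le0.08 .
\end{equation}
The function $L$ is also concave, and so lies below its tangents. The tangent at $0$ is $\frac53\es$, which settles the range $\es\le0.08$. The tangent at $0.27$ is $\log1.3+(\es-0.27)/1.56$. It is below $0.141$ at $0.08$ and below $0.263$ at $0.27$, and therefore below $g$ on $[0.08,0.27]$.

Finally, $e^{2L(\es)}=0.58+\es+1.4\sqrt{\es+0.09}>1+\es$.
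\end{proof}

We now compare $R$ with the gamma bound and with the capacity. Both comparisons use two facts from \cite{Ch,CR19}, restated in \cite[Lemmas 4 and 7]{CR21}. Let $\psi$ be the digamma function and let $E_1(x)=\int_1^\infty e^{-xu}\,du/u$, with $xE_1(x)=0$ at $x=0$. For $0<q<1$, put $m(0)=1$ and $m(y)=q^ye^{y\psi(y)-y}/y!$ for $y\ge1$. Then, for all $x\ge0$,
\begin{equation}
\sum_{y\ge0}W(y|x)\log\frac{W(y|x)}{m(y)}=-x\log q-xE_1(x),\qquad \sum_{y\ge1}m(y)\le G(q).
\end{equation}
Following \cite{M07,CR21}, we change $m(0)$ to a number $A>0$ and then normalize $m$. Mutual information is at most the average divergence of $W(\cdot|X)$ from any fixed output law. Every input with mean $\es$ and $\Pr[Y\ge1]=\alpha$ therefore satisfies
\begin{equation}\label{eq:dual}
I(X;Y)\le\log\bigl(A+G(q)\bigr)-\es\log q-(1-\alpha)\log A-\E[XE_1(X)].
\end{equation}
We shall also use the bounds
\begin{equation}\label{eq:elem}
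\frac x{1-e^{-x}}\le1+\frac x2+\frac{x^2}{12},\qquad \frac x{1-e^{-x}}\le e^{x/2}\qquad(x>0),
\end{equation}
which restate $u\coth u\le1+u^2/3$ and $\sinh u\ge u$ at $u=x/2$.

\begin{theorem}\label{thm:gamma}
For every $\es>0$ and every shape $\nu>0$, we have $R(\es)>I_\nu(\es)$.
\end{theorem}

\begin{proof}
Let $X$ be gamma distributed with shape $\nu$ and scale $\theta=\es/\nu$, so that $1-\alpha=(1+\theta)^{-\nu}$. Its size-biased density $f(x)=xP_X(x)/\es$ is the gamma density with shape $\nu+1$ and scale $\theta$. The substitution $z=1/(1+u\theta)$ gives
\begin{equation}\label{eq:gap}
\frac{\E[XE_1(X)]}\es=\int_0^\infty fE_1\,dx=\int_1^\infty\frac{du}{u(1+u\theta)^{\nu+1}}=\int_0^{1/(1+\theta)}\frac{z^\nu}{1-z}\,dz .
\end{equation}

\emph{Case 1: $\nu\ge\frac12$ and $\es\le\frac12$.} Taking the Poisson law of mean $\es$ as the fixed output law, we get
\[
I_\nu(\es)\le\E[X\log X]-\es\log\es=\es\bigl(\psi(\nu+1)-\log\nu\bigr).
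\]
The last factor decreases in $\nu$, since $\psi'(\nu+1)<1/\nu$, and it is less than $0.73$ at $\nu=\frac12$. On the other hand, concavity gives $L(\es)\ge2L(\frac12)\es>0.76\,\es$.

\emph{Case 2: $\nu\ge\frac12$ and $\es\ge\frac12$.} The weights $\theta(1+\theta)^{-j}$, $j\ge1$, form a probability distribution of mean $1+1/\theta$. Expanding the last integral in Eq.~\eqref{eq:gap} and applying Jensen's inequality,
\begin{equation}
\frac{\E[XE_1(X)]}{1-\alpha}=\sum_{j\ge1}\frac\theta{(1+\theta)^j}\,\frac\nu{\nu+j}
\ge\frac1{1+1/\nu+1/\es}\ge d:=\frac\es{3\es+1}.
\end{equation}
In Eq.~\eqref{eq:dual}, take $A=e^{-d}$ and $q=2\es/(1+2\es)$. The last two terms then have a nonpositive sum.

The average of the logarithm over $[1,1+x]$ is at most $\log(1+x/2)$, that is, $(1+x)^{1/x}\le e\frac{1+x/2}{1+x}$. With $x=1/(2\es)$, this reads $q^{-2\es}\le e\frac{4\es+1}{4\es+2}$. Therefore
\begin{equation}
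e^{I_\nu(\es)}\le q^{-\es}\bigl(e^{-d}+G(q)\bigr)
\le\sqrt{\es+\tfrac14}+\sqrt{\frac{4\es+1}{4\es+2}}\Bigl(e^{1/2-d}-\frac1{\sqrt2}\Bigr).
\end{equation}
The second summand is at most $\sqrt{5/6}\,(e^{3/10}-1/\sqrt2)<0.59$ for $\frac12\le\es\le1$, and at most $e^{1/4}-1/\sqrt2<0.59$ for $\es\ge1$. The first is less than $\sqrt{\es+0.09}+0.1$. Hence $I_\nu(\es)<L(\es)$.

\emph{Case 3: $\nu<\frac12$.} Let $\rho=\es/\alpha>1$, and define $\omega\in(0,1)$ by
\begin{equation}
\rho=\frac{1+\omega}{2\omega^2}.
\end{equation}
The gamma input with shape $\frac12$ and scale $\omega^{-2}-1$ has $\Pr[Y=0]=\omega$, and it has the same ratio $\rho$ of mean to $\Pr[Y\ge1]$. Let $f_*$ be its size-biased density, and let $\phi(x)=(1-e^{-x})/x$. Then $\int f\phi=\int f_*\phi=1/\rho$.

We show that $\int fE_1\ge\int f_*E_1$ by the classical two-crossing argument \cite{KN}. Since $\log(f_*/f)$ is strictly concave, the set where $f_*>f$ is a nonempty interval other than $(0,\infty)$. It cannot be $(0,x_1)$ or $(x_1,\infty)$. Otherwise, as $\phi$ is strictly decreasing, $(f-f_*)(\phi-\phi(x_1))$ would be a nonzero function of constant sign with zero integral. So the set is $(x_1,x_2)$ with $0<x_1<x_2<\infty$.

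The ratio $E_1'(x)/\phi'(x)=x/(e^x-1-x)$ decreases in $x$, so $E_1$ is a convex function of $\phi$. Let $\ell$ be the affine function for which $E_1-\ell(\phi)$ vanishes at $x_1$ and $x_2$. Both $E_1-\ell(\phi)$ and $f-f_*$ are nonpositive on $(x_1,x_2)$ and nonnegative elsewhere. Hence
\[
\int(f-f_*)E_1=\int(f-f_*)\bigl(E_1-\ell(\phi)\bigr)\ge0 .
\]
Evaluating $\int f_*E_1$ by Eq.~\eqref{eq:gap}, we obtain
\begin{equation}
\E[XE_1(X)]\ge\es\Bigl(\log\frac{1+\omega}{1-\omega}-2\omega\Bigr).
\end{equation}
With $q=1-\omega^2$ and $A=G(q)(1-\alpha)/\alpha$, Eq.~\eqref{eq:dual} now gives
\begin{equation}\label{eq:J}
I_\nu(\es)\le h(\alpha)+\alpha J,\qquad
J=\log\frac{1-\omega}{\omega\sqrt{2e}}+\frac{1+\omega}{\omega^2}\bigl(\omega-\log(1+\omega)\bigr).
\end{equation}
The last term has the expansion $\frac12+\frac\omega6-\frac{\omega^2}{12}+\frac{\omega^3}{20}-\cdots$, and is at most $\frac12+\frac\omega6$. Thus
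\begin{equation}\label{eq:eJ}
e^J\le\frac{(1-\omega)e^{\omega/6}}{\sqrt2\,\omega}.
\end{equation}
It remains to exceed the bound in Eq.~\eqref{eq:J} with an input of our family that has the same $\alpha$ and $\rho$.

Suppose first that $t:=\sqrt\rho\ge t_0$. The quantity $\nu\bigl((1-\alpha)^{-1/\nu}-1\bigr)$ equals $\es$ and, for fixed $\alpha$, decreases in $\nu$. Comparing with $\nu=\frac12$ gives $\rho\ge\frac{1+(1-\alpha)}{2(1-\alpha)^2}$. Hence $1-\alpha\ge\omega>\frac1{2t}$, and Eq.~\eqref{eq:key} applies. Using $\sqrt{1+\omega}\ge1+\frac\omega2-\frac{\omega^2}8$ and $e^{\omega/6}\le1+\frac\omega6+\frac{\omega^2}{60}$,
\begin{align}
\sqrt2\,\omega(t-\kappa)=\sqrt{1+\omega}-\sqrt2\,\kappa\omega
&\ge1-0.81\,\omega-\frac{\omega^2}8\notag\\
&>1-\frac{5\omega}6-\frac{3\omega^2}{20}\ge(1-\omega)e^{\omega/6}.
\end{align}
So $\log(t-\kappa)>J$, as required.

Suppose next that $\rho<t_0^2$. Take $v=1$, and choose $\beta\in(0,1)$ with $\rho=\beta/(1-e^{-\beta})$. Jensen's inequality gives $\alpha\le1-e^{-\es}$, so $\rho\ge\es/(1-e^{-\es})$ and $\beta\ge\es$. This choice is therefore admissible. By Eq.~\eqref{eq:F}, its rate is $h(\alpha)+\alpha F$ with $F=\log(\beta/\rho)-\rho+\beta$. Eq.~\eqref{eq:elem} gives
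\begin{equation}
F-\log(\rho-1)=-\log\frac{\rho-1}\beta-\log\rho-\rho+\beta
\ge\log2-1-\frac\beta6-\frac{\beta^2}{12}>-0.56 .
\end{equation}
Since $\frac{1-\omega}\omega=\frac{2\omega}{1+2\omega}(\rho-1)\le\frac23(\rho-1)$, Eq.~\eqref{eq:eJ} gives
\begin{equation}
J-\log(\rho-1)\le\log\frac{\sqrt2}3+\frac16<-0.58 .
\end{equation}
Hence $F>J$.
\end{proof}

\begin{theorem}\label{thm:gap}
For every $\es>0$, we have $\capPois(\es)-R(\es)<\frac1{10}\log2$, that is, less than $0.1$ bit.
\end{theorem}

\begin{proof}
For $\es\le0.08$, Eq.~\eqref{eq:upper} with $q=e^{-3/2}$ gives $\capPois(\es)<1.5\,\es+0.058$. By Eq.~\eqref{eq:small}, the gap is below $0.058<\frac1{10}\log2$.

Now let $\es\ge0.08$. For $w\ge w_0:=t_0-\kappa$, set
\begin{equation}
t=w+\kappa,\qquad s=\frac1{2wt},\qquad a=we^{-st^2},\qquad \alpha=\frac a{1+a}.
\end{equation}
The energy $\alpha t^2$ is continuous in $w$, is unbounded, and equals $0.0790\ldots$ at $w_0$. We pick $w$ with $\alpha t^2=\es$. Since $1+a<2t$, Eq.~\eqref{eq:key} applies. Together with Eq.~\eqref{eq:upper}, it gives
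\begin{equation}
R(\es)\ge\log(1+a)+s\es,\qquad \capPois(\es)\le\log\bigl(1+G(e^{-s})\bigr)+s\es .
\end{equation}
It suffices to prove that $1+G(e^{-s})<K(1+a)$, where $K=2^{1/10}$.

By Eq.~\eqref{eq:elem},
\[
\frac1{2(1-e^{-s})}\le\Bigl(w+\frac\kappa2\Bigr)^2+\frac{1-\kappa^2}4+\frac s{24}.
\]
Bounding the square root by its tangent, we find
\begin{equation}
\sqrt e\,\bigl(1+G(e^{-s})\bigr)\le\sqrt e-\frac1{\sqrt2}+w+\frac\kappa2+\delta,
\qquad \delta=\frac{6(1-\kappa^2)+s}{24(2w+\kappa)} .
\end{equation}
Also, $\sqrt e\,(1+a)=\sqrt e+we^{-\kappa/(2w)}$. With $M=w-Kwe^{-\kappa/(2w)}$, we thus need only
\begin{equation}\label{eq:need}
M+\delta<(K-1)\sqrt e+\frac1{\sqrt2}-\frac\kappa2=0.3655\ldots
\end{equation}
The term $\delta$ decreases in $w$. It is below $0.055$ at $w_0$ and below $0.03$ at $w=0.6$. By convexity of the exponential, for every real $x$,
\begin{equation}
M\le\bigl(1-Ke^{-x}(1+x)\bigr)w+Ke^{-x}\frac\kappa2 .
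\end{equation}
For $w\le0.6$, the choice $x=0.8$ gives $M\le0.134\,w+0.222<0.303$. For $w\ge0.6$, the choice $x=0.4$ makes the coefficient of $w$ negative and gives $M<0.331$. Eq.~\eqref{eq:need} holds in both ranges.
\end{proof}

\begin{table}[t]
\centering
\caption{Bounds on $\capPois(\es)$ in nats. Lower bounds are rounded down and upper bounds up.}
\label{tab:values}
\begin{tabular}{c|c|c|cc|cc}
$\es$ & $\frac12\log(1+\es)$ & $L(\es)$ & Eq.~\eqref{eq:rate} & $(v,\beta)$ & Eq.~\eqref{eq:upper} & $q$\\
\hline
$0.1$ & $0.047$ & $0.127$ & $0.170$ & $(1,\,1.25)$ & $0.201$ & $0.3$\\
$1$ & $0.346$ & $0.556$ & $0.591$ & $(1.5,\,1.6)$ & $0.644$ & $0.77$\\
$10$ & $1.198$ & $1.354$ & $1.367$ & $(3.7,\,1.3)$ & $1.407$ & $0.962$\\
$100$ & $2.307$ & $2.370$ & $2.374$ & $(10.5,\,1.3)$ & $2.392$ & $0.9954$
\end{tabular}
\end{table}

Table~\ref{tab:values} lists some values of the bounds. Theorems~\ref{thm:gamma} and \ref{thm:gap} concern $R$, not the simpler function $L$, which is only linear in $\es$ near zero. The rate $R$ is asymptotically tight at both ends. As $\es\to0$, the ratio $R/\capPois$ tends to one, because the family contains on-off keying \cite{LSVW}. As $\es\to\infty$, the difference $\capPois-R$ vanishes, by Eq.~\eqref{eq:L} and by Eq.~\eqref{eq:upper} with $q=2\es/(1+2\es)$.

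These results do not determine the capacity exactly. The optimal input is discrete with infinite support \cite{CR19}, and numerical optimization at a given energy can yield a larger rate. Nor do they cover the additive Poisson or geometric noise proposed in \cite{M08}. With a dark current, the Poisson parameter is bounded away from zero, whereas for $v>1$ the variable $U$ is not. We do not know whether a counterpart of Lemma~\ref{lem:exact} holds in that setting.

\end{document}
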